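# Convexity of small pseudospectra and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polyak deduced from his convexity principle that small real perturbations, bounded in the Frobenius norm, spread a simple eigenvalue over a convex set. He asked whether other norms have this property. We answer the question for all orthogonally invariant norms on real $n\times n$ matrices, $n\ge3$. The property holds if and only if an explicit function of one variable is locally $C^{1,1}$. In particular, it holds for the spectral norm and fails for the nuclear norm. We also consider complex perturbations in the operator norm of a Banach space $X$. Here convexity up to a radius depending only on the norms of the spectral projection and the reduced resolvent holds if and only if $X$ and $X^*$ are both 2-uniformly smooth. This forces $X$ to be isomorphic to a Hilbert space. For each induced $p$-norm, $p\ne2$, a fixed complex $5\times5$ matrix is a counterexample at all small radii.

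**Keywords:** Convexity principle, pseudospectrum, real perturbations, Schatten norms, uniform smoothness.

**Mathematical subject classification:** 15A18, 15A60, 47A10, 46B20, 52A10.

## 1 Introduction

Polyak's principle [1, 2] says that a regular $C^{1,1}$ map sends small balls of a Hilbert space to convex sets. One consequence [2, Theorem 2] is that small real pseudospectra of a matrix with distinct eigenvalues have convex components, if perturbations are measured in the Frobenius norm. The case of other matrix norms was left open there.

The principle was later extended to Banach spaces with modulus of convexity of power type 2 [3, 4], and it is false for the $p$-norm on the plane when $p>2$ [5]. The extension covers the Schatten norms with $1<p\le2$. It does not cover the spectral norm, whose ball is not even strictly convex. For *complex* perturbations in the spectral norm, convexity was proved by Burke, Lewis and Overton [6]. For real and other structured perturbations, Karow [7] found the limits of the rescaled components. Convexity of a limit, however, does not imply convexity at any positive radius.

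We determine how far Polyak's theorem extends within two classes of norms. Section 2 gives a sufficient condition, valid for any norm, which involves only matrices of rank two. Section 3 shows that it is also necessary for orthogonally invariant norms when $n\ge3$. For these norms the theorem is true well beyond the range of the general principle. Section 4 treats complex perturbations in operator norms, where the opposite happens. The theorem fails for operators on $\ell_p$ even when $1<p<2$, and its uniform version can hold only in isomorphic copies of Hilbert spaces.

## 2 A convexity criterion

Let $\|\cdot\|$ be a norm on $\mathbf R^{n\times n}$ and $B_\varepsilon=\{\Delta:\|\Delta\|\le\varepsilon\}$. We write $\langle G,\Delta\rangle=\operatorname{Trace}G^T\Delta$, denote the Frobenius norm by $|\cdot|$, and denote the dual norm of $\|\cdot\|$ by
$$h(G)=\max_{\Delta\in B_1}\langle G,\Delta\rangle .$$
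Let $\lambda$ be a simple eigenvalue of a real matrix $A$. For small $\Delta$ the matrix $A+\Delta$ has exactly one eigenvalue $f(\Delta)$ near $\lambda$, and $f$ is analytic. For small $\varepsilon$, the component of the real pseudospectrum containing $\lambda$ is
$$F_\varepsilon=f(B_\varepsilon).$$
If $\lambda$ is real, this set is an interval, so we assume that $\lambda$ is not real. Let $\mathcal M$ be the manifold of real $n\times n$ matrices of rank exactly two.

**Theorem 1.** *If the restriction of $h$ to $\mathcal M$ is locally $C^{1,1}$, then $F_\varepsilon$ is strictly convex for all sufficiently small $\varepsilon>0$.*

In Sections 2 and 3, $\varepsilon$ is small and $C$ denotes constants independent of $\varepsilon$. Let $x,y$ be right and left eigenvectors of $A+\Delta$ for $f(\Delta)$, with $y^Tx=1$. Then $f'(\Delta)E=y^TEx$. For $c\in\mathbf C$, $|c|=1$, the gradient of $\Re(cf)$ is
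$$G(\Delta,c)=\Re(c\,yx^T).$$
The vectors $x,\bar x$ are independent, and so are $y,\bar y$. Hence these gradients stay in a compact subset of $\mathcal M$. In particular they do not vanish, so $f'(\Delta)$ maps onto $\mathbf C$. The normal space to $\mathcal M$ at $G=G(\Delta,c)$ is
$$\{E:EG^T=0,\ G^TE=0\}=\{E:Ex=0,\ y^TE=0\}.\tag{1}$$
Let $\Pi_G$ be the orthogonal projection onto the tangent space. Put $f_1(E)=f'(0)E$ and $f_2(E)=\frac12f''(0)(E,E)$.

The proof rests on two lemmas. The first says that normal directions are invisible to $f$.

**Lemma 1.** *Let $\Delta,\Delta+E\in B_\varepsilon$, $G=G(\Delta,c)$ and $E'=\Pi_GE$. Then*
$$|G(\Delta+E,c)-G|\le C|E'|,\tag{2}$$
$$f(\Delta+E)=f(\Delta)+f'(\Delta)E'+f_2(E')+O(\varepsilon|E'|^2).\tag{3}$$

**Proof.** By (1), adding $E''=E-E'$ to $A+\Delta$ changes neither the eigenvalue nor the eigenvectors $x,y$. So $f$ and $f'$ have the same values at $\Delta+E''$ as at $\Delta$. Apply Taylor's formula at the point $\Delta+E''=O(\varepsilon)$ with increment $E'$. □

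Call a pair $(\Delta,c)$ *critical* if $\Delta\in B_\varepsilon$ and $\langle G,\Delta\rangle=\varepsilon h(G)$ for $G=G(\Delta,c)$. This is the first-order necessary condition for $\Delta$ to maximize $\Re(cf)$ on $B_\varepsilon$. The next lemma is a standard multiplier rule.

**Lemma 2.** *If $\Delta\in B_\varepsilon$ and $f(\Delta)\in\partial F_\varepsilon$, then $(\Delta,c)$ is critical for some $c$.*

**Proof.** Otherwise the convex set $f'(\Delta)(B_\varepsilon-\Delta)$ has no supporting line at $0$, so $0$ is an interior point of it. Hence $f'(\Delta)(\Delta'-\Delta)=0$ for some interior point $\Delta'$ of $B_\varepsilon$. For small $t>0$, the set $B_\varepsilon$ contains a ball of radius proportional to $t$ about $\Delta+t(\Delta'-\Delta)$. By the inverse function theorem, the image of this ball contains a disc of radius proportional to $t$ with center $f(\Delta)+O(t^2)$. Thus $f(\Delta)$ is interior to $F_\varepsilon$, a contradiction. □

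**Proof of Theorem 1.** Let $D$ be the gradient of $h|_{\mathcal M}$. Both $D(G)$ and $\Pi_G$ are Lipschitz on compact subsets of $\mathcal M$. If $(\Delta,c)$ is critical, the nonnegative function $\varepsilon h-\langle\,\cdot\,,\Delta\rangle$ vanishes at $G$. Therefore $\Pi_G\Delta=\varepsilon D(G)$.

Take two critical pairs $(\Delta_1,c)$, $(\Delta_2,c)$ with gradients $G_1,G_2$, and put $E'=\Pi_{G_1}(\Delta_2-\Delta_1)$. Then
$$E'=\varepsilon\bigl(D(G_2)-D(G_1)\bigr)+(\Pi_{G_1}-\Pi_{G_2})\Delta_2 .$$
By (2), $|E'|\le C\varepsilon|E'|$. So $E'=0$, and (3) gives $f(\Delta_1)=f(\Delta_2)$.

With Lemma 2, this shows that every boundary point of $F_\varepsilon$ is the unique maximizer on $F_\varepsilon$ of some function $\Re(cz)$. Hence $\partial F_\varepsilon$ does not meet the interior of $\operatorname{conv}F_\varepsilon$. That interior is connected and contains the interior point $\lambda$ of $F_\varepsilon$, so it lies in $F_\varepsilon$. Since $F_\varepsilon$ is compact, it equals its convex hull. Uniqueness of the maximizers gives strict convexity. □

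**Remarks.** 1. Matrices of rank two are familiar as extremal real perturbations [8, 9]. The contraction estimate above is in the spirit of [2, Theorem 7]. Lemma 1 is what allows the ball to have flat faces.

2. The parallel question in [2] about zeros of real polynomials, with coefficient perturbations in the $p$-norm, is easier. For $1<p\le2$ convexity follows from [3, 4]. For other $p$ it fails for $z^2+1$, whose component at $i$ is given by $\|(|z|^2-1,\,2\Re z)\|_p\le\varepsilon$, $\Im z>0$. If $p>2$, this set is symmetric about the imaginary axis and has points lower than its lowest point on that axis. If $p=1$, it avoids the open disc $|z-1|^2<2-\varepsilon$ but contains an arc of its boundary.

## 3 Orthogonally invariant norms

Now suppose that $\|U\Delta V\|=\|\Delta\|$ for all orthogonal $U,V$. Then $\|\cdot\|$ and $h$ depend only on singular values. Define the even convex function
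$$g(\tau)=h\bigl(\operatorname{diag}(1+\tau,\,1-\tau,\,0,\dots,0)\bigr),\qquad -1<\tau<1 .$$

**Theorem 2.** *Let $n\ge3$ and let the norm be orthogonally invariant.*

*a) If $g$ is locally $C^{1,1}$ on $(-1,1)$, then for every real matrix and each of its simple eigenvalues, $F_\varepsilon$ is convex for all sufficiently small $\varepsilon>0$.*

*b) Otherwise there is a real matrix with distinct eigenvalues, for one of which $F_\varepsilon$ is nonconvex for all sufficiently small $\varepsilon>0$.*

**Proof of a).** Locally on $\mathcal M$, choose smooth orthonormal bases of the row and column spaces in which $G$ has positive determinant. In these bases
$$G=\begin{pmatrix}a_1+b_1&b_2-a_2\\ b_2+a_2&a_1-b_1\end{pmatrix},$$
where $a,b\in\mathbf R^2$ depend smoothly on $G$ and $|b|<|a|$. The singular values are $|a|\pm|b|$, so $h(G)=|a|\,g(|b|/|a|)$. Since $g'(0)=0$, the function $w\mapsto g(|w|)$ is locally $C^{1,1}$ in the open unit disc. Theorem 1 applies. □

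**Proof of b).** Choose $\tau_0\in(-1,1)$ such that $g$ is not $C^{1,1}$ in any neighborhood of $\tau_0$. We construct a matrix for which convexity of a single small $F_\varepsilon$ would contradict this choice.

*Step 1: the matrix.* For $r>1$ put $\alpha=\sqrt{(r^2+1)/2}$, $\beta=\sqrt{(r^2-1)/2}$ and
$$A=\begin{pmatrix}0&-\alpha&0\\ \alpha&0&\beta\\0&\beta&0\end{pmatrix}\oplus\operatorname{diag}(1,2,\dots,n-3),\tag{4}$$
omitting the second block if $n=3$. The first block has eigenvalues $i,-i,0$. We take $\lambda=i$.

Let $J=\operatorname{diag}(-1,1,\dots,1)$. Multiplication by $J$ preserves both norms and $\mathcal M$. We may therefore redefine $f(\Delta)$ as the eigenvalue of $A+J\Delta$ near $i$, and $G(\Delta,c)$ as the gradient of the new $\Re(cf)$, without affecting $F_\varepsilon$ or Lemma 1. Since $JA$ is symmetric,
$$f(\Delta^T)=f(\Delta),\qquad G(\Delta^T,c)=G(\Delta,c)^T.\tag{5}$$

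The right eigenvectors of the first block are $x=(-\alpha,i,\beta)^T$, $\bar x$ and $x_0=(-\beta,0,\alpha)^T$. The left ones are their images under $J$, and $x^TJx=-2$, $x_0^TJx_0=1$. Let $W$ be the plane with orthonormal basis $\Re x/r$, $\Im x$. Suppose that the row and column spaces of $E$ lie in $W$, and let $E_{jk}$ be its entries in this basis. Second-order perturbation theory [10, Chapter II] gives
$$f_1(E)=-\tfrac12x^TEx,\qquad f_2(E)=\tfrac i2(x^TEx_0)(x_0^TEx)-\tfrac i8|x^TE\bar x|^2 .$$
In the chosen basis $x=(r,i)$, and the orthogonal projection of $x_0$ on $W$ is $(\sqrt{r^4-1}/r,\,0)$. Thus
$$f_1(E)=-\tfrac12\bigl(r^2E_{11}-E_{22}+ir(E_{12}+E_{21})\bigr),\tag{6}$$
$$f_2(E)=\tfrac i8\Bigl[4(r^2-r^{-2})(rE_{11}+iE_{21})(rE_{11}+iE_{12})-(r^2E_{11}+E_{22})^2-r^2(E_{21}-E_{12})^2\Bigr].\tag{7}$$
In particular, the rotation $\Omega$ of $W$ through a right angle, extended by zero, has $f_1(\Omega)=0$ and $f_2(\Omega)=-i/(2r^2)$.

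Every symmetric indefinite $G\in\mathcal M$ has the form
$$G=\rho\bigl[(1+\tau)P_+-(1-\tau)P_-\bigr],\qquad\rho>0,\quad|\tau|<1,$$
where $P_\pm$ are its eigenprojections of rank one. These data depend continuously on $G$, and $h(G)=\rho g(\tau)$. Put
$$T(G)=(1-\tau)P_++(1+\tau)P_-,$$
so that $\langle G,T(G)\rangle=0$.

Let $c$ be a positive multiple of $-\kappa/r-i$, with $\kappa\in\mathbf R$. By (6), $G(0,c)$ is a positive multiple of the matrix $\begin{pmatrix}\kappa&-1\\-1&-\kappa/r^2\end{pmatrix}$ on $W$, for which
$$\tau=\frac{\kappa(1-r^{-2})}{\sqrt{\kappa^2(1+r^{-2})^2+4}} .$$
This expression increases strictly with $\kappa$. For large $r$ it equals $\tau_0$ at a value of $\kappa$ that stays bounded as $r\to\infty$. The corresponding number $c_0$ tends to $-i$.

Write $T_c=T(G(0,c))$. The entries of $T=T_{c_0}$ are bounded by 2, and $T_{11}\ge1-|\tau_0|$. By (6) and (7),
$$f_1(T)=-\tfrac12r^2T_{11}+O(r),\qquad f_2(T)=\tfrac{3i}8r^4T_{11}^2+O(r^3).$$
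We can therefore fix a large $r$ and a short closed arc $\Gamma$ centered at $c_0$ such that
$$f_1(T_c)\ne0,\qquad \Re\bigl(cf_2(T_c)\bigr)>0,\qquad \Re\bigl(cf_2(\Omega)\bigr)<0\qquad(c\in\Gamma).\tag{8}$$
Below, a *maximizer* is a maximum point of $\Re(cf)$ on $B_\varepsilon$, where $c\in\Gamma$.

*Step 2: two algebraic facts.* If $(\Delta,c)$ is critical, then $\langle G,U\Delta V\rangle$ is maximal over orthogonal $U,V$ at $U=V=I$. Differentiating, we find that
$$\Delta G^T\text{ and }G^T\Delta\text{ are symmetric.}\tag{9}$$

Next let $G\in\mathcal M$ be symmetric and indefinite. Suppose that $Z=\Pi_GZ$ and that $ZG$ and $GZ$ are symmetric. Then
$$Z\in\operatorname{span}\{P_+,P_-,\Omega_G\},\tag{10}$$
where $\Omega_G$ is the right-angle rotation of the range of $G$. Indeed, in a basis where $G=\operatorname{diag}(\gamma_1,\gamma_2,0,\dots,0)$, the symmetry conditions read $Z_{jk}\gamma_k=Z_{kj}\gamma_j$ and $\gamma_jZ_{jk}=\gamma_kZ_{kj}$. Together with $Z=\Pi_GZ$, they force all entries outside the leading $2\times2$ block to vanish. They also give $(\gamma_1-\gamma_2)(Z_{12}+Z_{21})=0$.

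*Step 3: the eigenvalue determines the gradient.* Let $\Delta_1,\Delta_2$ be maximizers for the same $c$, with $f(\Delta_1)=f(\Delta_2)$. Put $E=\Delta_2-\Delta_1$, $G_j=G(\Delta_j,c)$ and $E'=\Pi_{G_1}E$. We claim that $E'=0$ if $\varepsilon$ is small. By (2), this implies $G_1=G_2$.

Suppose not. Along a sequence $\varepsilon\to0$ we may assume that $c\to c_*\in\Gamma$ and $E'/|E'|\to Z$. Then $G_1\to G_*=G(0,c_*)$ and $Z=\Pi_{G_*}Z$. We have
$$E'G_1^T=EG_1^T=\Delta_2G_2^T-\Delta_1G_1^T+\Delta_2(G_1-G_2)^T .$$
By (9) and (2), the skew part of this matrix is $O(\varepsilon|E'|)$. So $ZG_*$ is symmetric, and in the same way $G_*Z$ is symmetric. From (3) we get $f_1(Z)=0$, and in particular $\langle G_*,Z\rangle=0$. By (10), $Z=sT_{c_*}+t\Omega$. Since $f_1(\Omega)=0$ and $f_1(T_{c_*})\ne0$, the matrix $Z$ is a nonzero multiple of $\Omega$.

On the other hand, maximality and (3) give
$$0\le\Re\Bigl(c\bigl[f(\Delta_1)+f(\Delta_2)-2f(\Delta_1+E/2)\bigr]\Bigr)=\tfrac12\Re\bigl(cf_2(E')\bigr)+O(\varepsilon|E'|^2).$$
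Hence $\Re(c_*f_2(Z))\ge0$, contrary to (8). The claim follows.

By (5), the claim applies to any maximizer $\Delta$ and its transpose. So $G=G(\Delta,c)$ is symmetric. It is also indefinite, being close to $G(0,c)$. Moreover $\Pi_G(\Delta^T-\Delta)=0$, so $\Pi_G\Delta$ is symmetric. Now (9) and (10) yield
$$\Pi_G\Delta\in\operatorname{span}\{P_+,P_-\}.\tag{11}$$

*Step 4: each maximizer bounds the second differences of $g$.* Let $\Delta$ be a maximizer, and let $\rho,\tau,P_\pm,T$ be the data of its gradient $G$. For real $\delta$ with $|\tau+\delta|<1$ put
$$G_\delta=G/\rho+\delta(P_++P_-).$$
Then $h(G_\delta)=g(\tau+\delta)$. Choose $\Delta'\in B_\varepsilon$ with $\langle G_\delta,\Delta'\rangle=\varepsilon g(\tau+\delta)$. We may take $\Delta'$ in the span of $P_\pm$. Indeed, the orthogonal projection onto this span is an average of sign changes of rows and columns in an eigenbasis of $G$, so it does not increase the norm. By (11),
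$$E':=\Pi_G(\Delta'-\Delta)=\varepsilon\bigl(s(P_+-P_-)+tT\bigr),\qquad |s|,|t|\le C .$$
Criticality gives $\langle G,E'\rangle=2\rho\varepsilon s\le0$. By (8) and continuity, $\Re(cf_2(T))\ge2\mu$ for some $\mu>0$ independent of $\varepsilon$ and of the maximizer. Therefore (3) gives
$$0\ge\Re\bigl(c[f(\Delta')-f(\Delta)]\bigr)\ge-C\varepsilon|s|+\mu\varepsilon^2t^2 .$$
So $s\le-\mu\varepsilon t^2/C$. Since $\Pi_GG_\delta=G_\delta$, we obtain, with a new constant $C$,
$$g(\tau+\delta)-\varepsilon^{-1}\langle G_\delta,\Delta\rangle=\varepsilon^{-1}\langle G_\delta,E'\rangle=2s+2t\delta\le C\delta^2/\varepsilon .$$
The subtracted term is affine in $\delta$ and equals $g(\tau)$ at $\delta=0$. Thus
$$0\le g(\tau+\delta)+g(\tau-\delta)-2g(\tau)\le2C\delta^2/\varepsilon\qquad(|\tau|+|\delta|<1).\tag{12}$$

*Step 5: convexity leaves no gaps.* Suppose that $F_\varepsilon$ is convex for some small $\varepsilon$. Let $N$ be the set of pairs $(z,c)$ such that $c\in\Gamma$ and $z$ maximizes $\Re(cz)$ on $F_\varepsilon$. This compact set projects onto $\Gamma$, and the fibers are points or segments. Hence $N$ is connected.

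By Step 3, the gradient at a maximizer is a function of $(z,c)\in N$. Its graph is compact, so it is continuous. At the two ends of $\Gamma$, the values of $\tau$ lie on opposite sides of $\tau_0$, since $G$ is close to $G(0,c)$. So (12) holds for every $\tau$ in a neighborhood of $\tau_0$. This makes $g$ a $C^{1,1}$ function there, contrary to the choice of $\tau_0$. □

**Example.** For the Schatten $p$-norm with $1<p\le\infty$ and conjugate exponent $q$,
$$g(\tau)=\bigl((1+\tau)^q+(1-\tau)^q\bigr)^{1/q}$$
is analytic on $(-1,1)$. So Polyak's theorem holds for all these norms, including the spectral norm.

For the nuclear norm, and for every Ky Fan $k$-norm with $k\ge2$, we have $g(\tau)=1+|\tau|$. Here $\tau_0=0$, $c_0=-i$, and $T$ is the identity on $W$. Formulas (6) and (7) give $f_1(T)=(1-r^2)/2$ and $f_2(T)=\frac i8(r^2+1)(3r^2-5)$. Thus (8) holds near $c_0$ whenever $r^2>5/3$. Taking $r^2=17/8$ and multiplying (4) by 4, we get
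$$\begin{pmatrix}0&-5&0\\5&0&3\\0&3&0\end{pmatrix}.$$
In the nuclear norm, its real pseudospectrum has a nonconvex component at $4i$ for all sufficiently small $\varepsilon$.

## 4 Operator norms

We turn to complex perturbations measured in the operator norm of a complex Banach space $X$, $\dim X\ge2$. The pseudospectrum $\Lambda_\varepsilon$ of a bounded operator $A$ consists of the eigenvalues of all $A+\Delta$ with $\|\Delta\|\le\varepsilon$. By the Hahn–Banach theorem,
$$z\in\Lambda_\varepsilon\iff\|(z-A)w\|\le\varepsilon\|w\|\ \text{ for some }w\ne0 .\tag{13}$$
Let $\lambda$ be an isolated, algebraically simple eigenvalue, with spectral projection $P$ and reduced resolvent $S$. For $0<|z-\lambda|<1/\|S\|$ we have [10]
$$(z-A)^{-1}=\frac P{z-\lambda}+S\bigl(I+(z-\lambda)S\bigr)^{-1}.\tag{14}$$
Now $F_\varepsilon$ denotes the part of $\Lambda_\varepsilon$ in the disc $|z-\lambda|\le1/(2\|S\|)$. If $\varepsilon\|S\|\le1/4$, then $F_\varepsilon$ contains the disc $|z-\lambda|\le\varepsilon$ and, by (14), lies in the disc $|z-\lambda|\le2\varepsilon\|P\|$.

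**a. General spaces.** The radius in Polyak's principle depends only on bounds for the map. The natural bounds for an eigenvalue are $\|P\|$ and $\|S\|$, and we ask when they control convexity.

A space is *2-uniformly smooth* with constant $K\ge1$ if, for all vectors $w,d$,
$$\|w+d\|^2+\|w-d\|^2\le2\|w\|^2+2K^2\|d\|^2 .\tag{15}$$
By [11, Lemma 5], $X^*$ satisfies (15) if and only if $X$ satisfies
$$\|w+d\|^2+\|w-d\|^2\ge2\|w\|^2+2K^{-2}\|d\|^2 .\tag{16}$$

**Theorem 3.** *The following properties of $X$ are equivalent.*

*(i) For every $m\ge1$ there is $\varepsilon_0>0$ such that $F_\varepsilon$ is convex for all $A$ and $\lambda$ as above with $\|P\|,\|S\|\le m$ and all $0<\varepsilon\le\varepsilon_0$.*

*(ii) Both $X$ and $X^*$ are 2-uniformly smooth.*

*If (ii) holds with constant $K$, then $F_\varepsilon$ is convex whenever $\varepsilon\|P\|\|S\|\le1/(16K^2)$. Either property implies that $X$ is isomorphic to a Hilbert space.*

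The counterexamples are built from ellipses inscribed in the unit balls of $X$ and $X^*$. Call a pair of vectors $(x,\xi)$ *inscribed* if $\|x\|=1$, $\xi\ne0$ and
$$\|sx+t\xi\|^2\le|s|^2+|t|^2\qquad(s,t\in\mathbf C).$$
Any functional $v$ with $\|v\|=v(x)=1$ then satisfies $|1+tv(\xi)|^2\le1+|t|^2$ for all $t$, so $v(\xi)=0$.

**Lemma 3.** *Let $w,\zeta$ be independent, with $\|w\|=1$ and $\|\zeta\|=d\le1/2$. For some $t\in\mathbf C$ with $|t|\le2d$, the pair*
$$\bigl(\theta(w+t\zeta),\ \theta(\zeta-\bar tw)\bigr),\qquad\theta=1/\|w+t\zeta\|,$$
*is inscribed.*

**Proof.** Give the span of $w,\zeta$ the inner product in which they are orthonormal. Let $\mu\ge1$ be the maximum of $\|\cdot\|$ on the Euclidean unit sphere, attained at $u=s_0w+t_0\zeta$. A norming functional of $u$ acts on the span as $\mu$ times the inner product with $u$. Evaluating it at $\zeta$ gives $|t_0|\le d$. Hence $t=t_0/s_0$ satisfies $|t|\le2d$. The two vectors in the statement are orthogonal and have Euclidean length $1/\mu$, which proves the lemma. □

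**Lemma 4.** *Let $0<\delta\le1/2$, and suppose that (15) fails for $K^2=1+4/\delta^2$. Then there are an inscribed pair $(x,\xi)$ and $s\in\mathbf C$ such that*
$$\|\xi\|<\delta,\qquad 0<|s|\le8\delta,\qquad\|x+s\xi\|^2>1+|s|^2/2 .\tag{17}$$

**Proof.** The middle condition follows from the other two by the triangle inequality. Suppose those two never hold together. Then, whenever $(x,\xi)$ is inscribed and $\|\xi\|<\delta$, the pair $(x,\sqrt2\,\xi)$ is also inscribed. Repeating this step, we see that every inscribed pair satisfies
$$\|sx+t\xi\|^2\le|s|^2+\|t\xi\|^2/\delta^2\qquad(s,t\in\mathbf C).$$
For $u=sx+t\xi$, a norming functional of $x$ gives $|s|\le\|u\|$, and so $\|t\xi\|\le2\|u\|$. Consequently
$$\|x+u\|^2+\|x-u\|^2\le2+2(1+4/\delta^2)\|u\|^2 .$$
In each two-dimensional subspace, the first vectors of inscribed pairs are dense in the unit sphere, by Lemma 3 with $d\to0$. Hence (15) holds, a contradiction. □

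**Lemma 5.** *For each unit vector $x\in X$ there is an inscribed pair $(y,\eta)$ in $X^*$ with*
$$2^{-10}\le|y(x)|\le|\eta(x)|/2 .\tag{18}$$
*The same holds with $X$ and $X^*$ interchanged.*

**Proof.** Let $d=1/32$. Choose $\zeta$ with $\|\zeta\|=d$ and $|\zeta(x)|\ge d/2$. Since the unit sphere is connected and meets the annihilator of $x$, there is a unit $w$ with $|w(x)|=4d^2$. It is independent of $\zeta$. The pair given by Lemma 3 has $\theta\ge1/2$ and
$$2d^2\theta\le|y(x)|\le6d^2\theta,\qquad|\eta(x)|\ge(d/2-8d^3)\theta\ge12d^2\theta .$$
The argument is unchanged when the two spaces are interchanged. □

**Proof of Theorem 3.** *(ii) implies (i).* Normalize so that $\lambda=0$ and $\|S\|=1$. Write $Pw=y(w)x$, where $\|x\|=y(x)=1$ and $\|y\|=\|P\|=b$. Assume that $\varepsilon b\le1/(16K^2)$. For $|z|\le1/2$, the operator $S(z)=S(I+zS)^{-1}$ and its first two derivatives have norms at most 2, 4 and 16. On the ball $V=\{v:\|v\|\le2\varepsilon\}$ define
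$$\Psi(v)=x+S(y(v))v,\qquad\phi(v)=\|v\|^2-\varepsilon^2\|\Psi(v)\|^2 .$$
We claim that
$$F_\varepsilon=\{y(v):v\in V,\ \phi(v)\le0\}.\tag{19}$$
One inclusion follows from (13), because $(y(v)-A)\Psi(v)=v$ and $y(\Psi(v))=1$. Conversely, let $z\in F_\varepsilon$, take $w$ from (13) and put $v=(z-A)w$. Then $w=y(w)x+S(z)v$, so $\|w\|\le2|y(w)|$. After scaling to $y(w)=1$, we get $v\in V$, $y(v)=z$ and $w=\Psi(v)$.

On $V$ we have $\|\Psi\|\le2$, $\|\Psi'\|\le2+8\varepsilon b\le3$ and $\|\Psi''\|\le8b+32\varepsilon b^2\le10b$. So, if $v\pm d\in V$, we can write $\Psi(v\pm d)=u\pm u'$ with $\|u'\|\le3\|d\|$ and $\|u-\Psi(v)\|\le5b\|d\|^2$. By (15) and (16),
$$\tfrac12\bigl(\phi(v+d)+\phi(v-d)\bigr)-\phi(v)\ge\bigl[K^{-2}-\varepsilon^2(9K^2+20b)\bigr]\|d\|^2\ge0 .$$
Thus $\phi$ is convex, and (19) exhibits $F_\varepsilon$ as a linear image of a convex set.

*(i) implies (ii).* Suppose that $X$ is not 2-uniformly smooth. For small $\delta$, take $x,\xi,s$ from Lemma 4 and then $y,\eta$ from Lemma 5. All constants implied by $O(\cdot)$ in this part are absolute. Put
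$$\gamma=y(x),\qquad z_1=-s/\eta(x+s\xi).$$
Multiplying $\eta$ by a number of modulus one, we arrange that $\gamma z_1$ is purely imaginary. By (17) and (18), $z_1=O(|s|)$ and $|\gamma z_1|\le(\frac12+O(\delta))|s|$. Define
$$Mw=y(w)x+\eta(w)\xi,\qquad R(z)=(I+zM)^{-1}M .$$

Since $(y,\eta)$ is inscribed, $|y(w)|^2+|\eta(w)|^2\le\|w\|^2$. Since $(x,\xi)$ is inscribed, it follows that $\|R(0)\|=\|M\|\le1$. For unit vectors $w_k$ with $y(w_k)\to1$, we have $\eta(w_k)\to0$ and $Mw_k\to x$. Therefore
$$\|R(z)\|\ge\|(I+zM)^{-1}x\|\qquad(|z|<1).\tag{20}$$
The choice of $z_1$ gives $(I+z_1M)(x+s\xi)=(1+\gamma z_1+z_1s\,y(\xi))x$. Hence, for small $\delta$,
$$\|R(z_1)\|^2\ge\frac{\|x+s\xi\|^2}{|1+\gamma z_1+z_1s\,y(\xi)|^2}>\frac{1+|s|^2/2}{1+(\frac14+O(\delta))|s|^2}>1 .$$
Move $z_1$ slightly, so that $\Re(\gamma z_1)>0$ and still $\|R(z_1)\|>1$. A norming functional of $x$ vanishes on $\xi$, so (20) also gives $\|R(z)\|\ge|1-\gamma z+O(|z|^2)|$. Thus $z_2=-tz_1$ has $\|R(z_2)\|>1$ for small $t>0$. Note that $0$ lies between $z_1$ and $z_2$.

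We now approximate $R$ by a resolvent. For small $\sigma\in(0,\delta)$, the operator $M_\sigma=M+\sigma I$ is invertible. Put $A=-M_\sigma^{-1}$. Then $(z-A)^{-1}=(I+zM_\sigma)^{-1}M_\sigma$. So, if $\sigma$ is small enough, there is $\varepsilon\in(0,1)$ with
$$\|(z_j-A)^{-1}\|>1/\varepsilon>\|A^{-1}\|,\qquad j=1,2 .\tag{21}$$
Hence $z_1,z_2\in\Lambda_\varepsilon$ and $0\notin\Lambda_\varepsilon$.

It remains to estimate $P$ and $S$. We have $M_\sigma=\gamma P_0+O(\delta)$, where $P_0w=y(w)x/\gamma$ is a projection of norm at most $2^{10}$. The resolvent of $\gamma P_0$ is bounded by an absolute constant on the circle of radius $|\gamma|/2$ about $\gamma$. By the Riesz integral, $M_\sigma$ has a simple isolated eigenvalue $\mu=\gamma+O(\delta)$ with projection $P=P_0+O(\delta)$. In particular, $Q=M_\sigma(I-P)=O(\delta)$. Thus $A$ has the simple isolated eigenvalue $\lambda=-1/\mu=O(1)$, with
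$$\|P\|\le2^{11},\qquad S=Q(I+\lambda Q)^{-1}=O(\delta).$$
For small $\delta$, the disc defining $F_\varepsilon$ contains $z_1$ and $z_2$, so $F_\varepsilon$ is nonconvex. Multiplying $A$ and $\varepsilon$ by $\|S\|$, we obtain a nonconvex example with $\|P\|\le2^{11}$, $\|S\|=1$ and $\varepsilon=O(\delta)$. This contradicts (i).

If $X^*$ is not 2-uniformly smooth, perform the construction in $X^*$, taking $y,\eta$ in $X$. The resulting operator is the adjoint of an operator on $X$. That operator also satisfies (21) and has the same $\|P\|$ and $\|S\|$, which again contradicts (i).

Finally, (15) and (16) imply by induction that $X$ has type 2 and cotype 2. By Kwapień's theorem [12], every such space is isomorphic to a Hilbert space. □

**Remarks.** 1. The proof is quantitative. Let $K$ be the least constant for which (15) holds in both $X$ and $X^*$. If $K$ is finite and exceeds an absolute constant, the choice $\delta=3/K$ gives a nonconvex $F_\varepsilon$ with $\varepsilon\|P\|\|S\|=O(1/K)$.

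2. Isomorphism cannot be strengthened to isometry. Property (ii) holds in any finite-dimensional space whose unit sphere is $C^2$ and has positive curvature.

3. The geometry of $X$ is also known to affect whether the resolvent norm can be constant on an open set. The conditions that arise there are complex convexity properties; see [13].

**b. Induced $p$-norms.** In Theorem 3 the counterexample depends on $\varepsilon$. For the classical norms, one matrix serves for all small $\varepsilon$. Let
$$A=\begin{pmatrix}-1&1&0&0&0\\1&-1&0&0&0\\1&0&i&0&0\\0&1&0&-i&0\\1&-1&0&0&1\end{pmatrix}.\tag{22}$$
Its eigenvalues are $0,-2,i,-i,1$.

**Theorem 4.** *Let $X=\mathbf C^5$ with the $p$-norm, and let $\lambda=0$. If $1\le p<2$, the set $F_\varepsilon$ for the matrix (22) is nonconvex for all sufficiently small $\varepsilon>0$. If $2<p\le\infty$, the same holds for $A^T$.*

**Proof.** Transposition exchanges the operator norms for conjugate exponents, so assume that $1\le p<2$. Constants below may depend on $p$. For $|d|>\varepsilon$, a minimization in one variable gives
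$$\min_{u\in\mathbf C}\bigl(|du-l|^p-\varepsilon^p|u|^p\bigr)=-\varepsilon^pk(|d|)\,|l|^p .$$
Here $k(\rho)=(\rho^q-\varepsilon^q)^{1-p}$ with $q=p/(p-1)$ if $p>1$, and $k(\rho)=1/\rho$ if $p=1$. Near $\rho=1$, the function $k$ is smooth and positive, $k'<0$, and $k,k'$ are bounded uniformly for small $\varepsilon$.

Let $z\ne0$ be small. We use this formula to eliminate $w_3,w_4,w_5$ from the condition $\|(z-A)w\|^p-\varepsilon^p\|w\|^p\le0$. No nonzero $w$ with $w_1+w_2=0$ satisfies it. We may therefore normalize so that $w_1=1+e$ and $w_2=1-e$, and write $e=zt/(z+2)$. Put $b(t)=|1+t|^p+|1-t|^p$. Then $z\in F_\varepsilon$ if and only if $\Phi(z,t)\le0$ for some $t\in\mathbf C$, where
$$\Phi(z,t)=|z|^pb(t)-\varepsilon^p\Bigl[b(e)+k(|z-i|)\,|1+e|^p+k(|z+i|)\,|1-e|^p+k(|z-1|)\,|2e|^p\Bigr].$$

Let $z_0$ be the largest real point of $F_\varepsilon$, so that $\varepsilon\le z_0\le C\varepsilon$. Then $\Phi(z_0,\cdot)\ge0$, with equality at some $t_0$. Since $b(t)\ge2\max(1,|t|^p)$, we have $|t_0|\le C$.

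We show that $\Re t_0\ne0$. As real $t\to0$, the last term of $\Phi(z_0,t)$ is a negative multiple of $|t|^p$, while the other terms change by $O(t^2)$. So $t_0\ne0$. Next consider $a(s)=b(is)-b(s)$ for real $s$. It is positive for $s\ne0$, by strict concavity of $u^{p/2}$, and equals $p(2-p)s^2+O(s^4)$ near $0$. Hence it is comparable to $s^2$ on bounded intervals. For $0<|s|\le C$ and small $\varepsilon$, this gives
$$\Phi(z_0,is)-\Phi(z_0,s)=z_0^p\,a(s)-\varepsilon^p\bigl(1+k(|z_0-i|)\bigr)\,a\Bigl(\frac{z_0s}{z_0+2}\Bigr)>0 .$$
So the minimum point $t_0$ is not purely imaginary.

The functions $\Phi_\pm(z)=\Phi(z,\pm t_0)$ are smooth near $z_0$. They agree on the real axis and vanish at $z_0$. Their common derivative in the real direction there is
$$\nu=pz_0^{p-1}b(t_0)+O(\varepsilon^p)>0 .$$
With $e=zt_0/(z+2)$, their difference is
$$\Phi_+-\Phi_-=-\varepsilon^p\bigl(k(|z-i|)-k(|z+i|)\bigr)\bigl(|1+e|^p-|1-e|^p\bigr).$$
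Its derivative in the imaginary direction at $z_0$ is nonzero, because $k'\ne0$ and $\Re e\ne0$. Thus the gradients of $\Phi_+$ and $\Phi_-$ at $z_0$ are independent.

Choose $d\in\mathbf C$ along which the derivatives of $\Phi_\pm$ equal $\mp2\nu$. For small $s>0$ we then have $\Phi_\pm(z_0+s\pm sd)<0$. Both points $z_0+s\pm sd$ lie in $F_\varepsilon$, while their midpoint $z_0+s$ does not. □

Adding a diagonal block with further distinct nonzero eigenvalues gives the same conclusion in every finite dimension greater than five.

## 5 Conclusions

Convexity of small pseudospectra is governed by different conditions from the general convexity principle. For real perturbations in orthogonally invariant norms, with $n\ge3$, the exact condition is local $C^{1,1}$ smoothness of the dual norm on matrices of rank two. For complex perturbations in operator norms, a uniform radius exists exactly when the space and its dual are both 2-uniformly smooth.

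We have not decided whether the condition of Theorem 1 is necessary without orthogonal invariance, and we have not treated real perturbations in induced $p$-norms with $p\ne2$. It also remains open whether convexity for each operator separately, with no uniform radius, forces a Banach space to be isomorphic to a Hilbert space.

## References

[1] B. T. Polyak, Convexity of nonlinear image of a small ball with applications to optimization, *Set-Valued Analysis*, **9** (2001), 159–168.

[2] B. T. Polyak, The convexity principle and its applications, *Bull. Braz. Math. Soc. (N.S.)*, **34** (2003), 59–75.

[3] I. Banakh, T. Banakh, A. Plichko and A. Prykarpatsky, On local convexity of nonlinear mappings between Banach spaces, *Cent. Eur. J. Math.*, **10** (2012); arXiv:1205.3412.

[4] A. Uderzo, On the Polyak convexity principle and its application to variational analysis, *Nonlinear Anal.*, **91** (2013); arXiv:1303.7443.

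[5] G. Reißig, Convexity of reachable sets of nonlinear ordinary differential equations, *Autom. Remote Control*, **68** (2007); arXiv:1211.6080.

[6] J. V. Burke, A. S. Lewis and M. L. Overton, Convexity and Lipschitz behavior of small pseudospectra, *SIAM J. Matrix Anal. Appl.*, **29** (2007), 586–595.

[7] M. Karow, Structured pseudospectra for small perturbations, *SIAM J. Matrix Anal. Appl.*, **32** (2011), 1383–1398.

[8] L. Qiu, B. Bernhardsson, A. Rantzer, E. J. Davison, P. M. Young and J. C. Doyle, A formula for computation of the real stability radius, *Automatica*, **31** (1995), 879–890.

[9] N. Guglielmi and C. Lubich, Low-rank dynamics for computing extremal points of real pseudospectra, *SIAM J. Matrix Anal. Appl.*, **34** (2013), 40–66.

[10] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, Berlin, (1976).

[11] K. Ball, E. A. Carlen and E. H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, *Invent. Math.*, **115** (1994), 463–482.

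[12] S. Kwapień, Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients, *Studia Math.*, **44** (1972), 583–595.

[13] E. B. Davies and E. Shargorodsky, Level sets of the resolvent norm of a linear operator revisited, *Mathematika*, **62** (2016); arXiv:1408.2354.
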